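# Asymptotic normality of the $\rho V$ test of independence: a Gram matrix based approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Hyodo, Nishiyama and Pavlenko for their test of mutual independence of $k$ high-dimensional normal vectors. The numerator of each adjusted $\rho V$ coefficient is written exactly as the inner product of one Gram matrix with the trace-free part of another. The Gram matrices are then integrated out one at a time, using the characteristic function of a $\chi^2_1$ variable. No martingale or $U$-statistic limit theorem is needed. The proof allows unequal sample sizes and arbitrary relative growth of the dimension. It also gives the joint limit of all pairwise coefficients, and it needs no spectral condition on the first vector.

*Key words:* RV-coefficient, Testing independence, Gram matrix, Central limit theorem

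## 1. Introduction

The vector correlation $\rho V$ of Escoufier [2] measures the dependence between two random vectors by one number. For jointly normal vectors it vanishes exactly when they are independent. Hyodo, Nishiyama and Pavlenko [5] test the mutual independence of $k$ such vectors by adding bias-adjusted estimates of all pairwise coefficients. Their main result, Theorem 2 of [5], says that the rescaled sum is asymptotically standard normal under the null hypothesis, however fast the dimension grows. In this note we derive that theorem from an exact identity and two elementary lemmas.

### *1.1. Background and motivation*

For two vectors, a normal limit was obtained by Srivastava and Reid [9]. Li, Chen and Yao [7] allowed one of the two dimensions to stay fixed, assuming that certain normalized traces of powers of the covariance matrix converge. Their argument is the closest to ours. They write the Gram matrices as in (3) below, hold one sample fixed, and apply the martingale central limit theorem along the eigen-directions of the other. For the related distance covariance of two vectors, Gao et al. [3] use a Hoeffding decomposition and a martingale, and Han and Shen [4] obtain non-null limits for normal data with bounded spectrum.

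The proof in [5] treats $k$ vectors with unequal sample sizes. It approximates the statistic by a martingale running through the eigen-directions of all $k$ covariance matrices together. One must then control the approximation error, the mean and variance of the sum of conditional variances, and the fourth moments of the increments. The denominators are handled by an exact variance formula for a quadratic function of a Wishart matrix.

None of these computations is needed here. Given the preceding samples, the contribution of a whole sample is a Gaussian quadratic form, whose characteristic function is explicit. The cross terms in its variance are pairwise statistics of the preceding samples, so induction on the number of samples disposes of them. The denominators require only Markov's and Chebyshev's inequalities.

Several ingredients are borrowed. The view of the $RV$ coefficient as a cosine between Gram matrices goes back to [2, 8], and Székely and Rizzo [10] write an unbiased distance covariance as an inner product of centered matrices. Helmert's transformation and the $\chi^2$ representation of quadratic forms are classical; for the latter see, e.g., Imhof [6]. Deducing a normal limit from near-orthonormality is familiar from Diaconis and Freedman [1]. Our contribution is to combine these into the induction of Appendix C, which we have not seen used for this theorem.

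### *1.2. Preliminaries and notations*

Fix $k\ge2$, write $[k]=\{1,\dots,k\}$, and let $3\le n_1\le\dots\le n_k$. The $g$th vector is observed on subjects $1,\dots,n_g$. We work throughout under the null hypothesis of [5], that is,

$$\mathcal H:\quad \mathbf x_{gj}\sim\mathcal N_p(\boldsymbol\mu_g,\boldsymbol\Sigma_{gg}),\quad g\in[k],\ j\in[n_g],\quad\text{are mutually independent},$$

where each $\boldsymbol\Sigma_{gg}$ is positive definite. Put $m_g=n_g-1$ and $d_g=(n_g-2)(n_g+1)$. Let $\mathbf S_{gh}^{(n)}$ be the sample cross-covariance matrix of the $g$th and $h$th vectors over the first $n$ subjects, with divisor $n-1$. For $g\le h$, define

$$\hat a_{gh}=\frac{m_g^2}{d_g}\left\{\|\mathbf S_{gh}^{(n_g)}\|_F^2-\frac{\operatorname{tr}(\mathbf S_{gg}^{(n_g)})\operatorname{tr}(\mathbf S_{hh}^{(n_g)})}{m_g}\right\}.\tag{1}$$

The adjusted coefficients, the test statistic and its scale are

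$$HRV_{gh}=\frac{\hat a_{gh}}{\sqrt{\hat a_{gg}\hat a_{hh}}},\qquad T=\sum_{g<h}HRV_{gh},\qquad \sigma^2=2\sum_{g<h}n_g^{-2}.$$

Both traces in (1) use the $n_g$ subjects common to the pair, as in the proof in [5, Appendix C]. The notation of [5, Section 2.1], read literally, puts $\mathbf S_{hh}^{(n_h)}$ in the second trace. The two readings coincide for equal sample sizes. For unequal sizes the theorem can fail under the literal reading, and we determine exactly when it does.

Section 2 contains the identity and the statements, and Section 3 is a summary. Appendices A–C prove the theorem. Appendix D concerns only the literal reading.

We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B^\top)$ and $\|\mathbf A\|_F^2=\langle\mathbf A,\mathbf A\rangle$. When square matrices of different sizes are added or paired, the smaller is placed in the upper left corner and padded with zeros. Convergence in distribution is written $\rightsquigarrow$, and $\mathrm i=\sqrt{-1}$.

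## 2. Methodology and theory

Limits are taken along any sequence of models with $n_1,p\to\infty$. Nothing is assumed about the ratios $p/n_g$ or $n_h/n_g$. The spectral condition of [5] is

$$\text{(A1)}\qquad \|\boldsymbol\Sigma_{gg}^2\|_F^2/\|\boldsymbol\Sigma_{gg}\|_F^4\to0 .$$

Rotating or rescaling one of the $k$ vectors changes neither the coefficients $HRV_{gh}$ nor (A1). We may therefore assume that

$$\boldsymbol\Sigma_{gg}=\operatorname{diag}(\lambda_{g1},\dots,\lambda_{gp}),\qquad \sum_{\ell}\lambda_{g\ell}^2=1 .$$

Then (A1) reads $\sum_\ell\lambda_{g\ell}^4\to0$, and it implies $\varepsilon_g:=\max_\ell\lambda_{g\ell}\to0$.

### *2.1. The adjusted coefficient as an inner product*

Consider the Helmert contrasts

$$\mathbf y_{gr}=\frac{\mathbf x_{g1}+\dots+\mathbf x_{gr}-r\,\mathbf x_{g,r+1}}{\sqrt{r(r+1)}},\qquad r\in[m_g].$$

For every $n$, the coefficient vectors of the first $n-1$ contrasts form an orthonormal basis of the hyperplane orthogonal to $(1,\dots,1)^\top$ in $\mathbb R^n$. Hence the $\mathbf y_{gr}\sim\mathcal N_p(\mathbf 0,\boldsymbol\Sigma_{gg})$ are mutually independent, and

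$$(n-1)\,\mathbf S_{gh}^{(n)}=\sum_{r<n}\mathbf y_{gr}\mathbf y_{hr}^\top\qquad\text{for } 2\le n\le\min(n_g,n_h).\tag{2}$$

Let $\mathbf W_g=(\mathbf y_{gr}^\top\mathbf y_{gs})_{r,s\in[m_g]}$ be the Gram matrix of the $g$th sample. Collecting the $\ell$th coordinates of $\mathbf y_{g1},\dots,\mathbf y_{gm_g}$ into the vector $\lambda_{g\ell}^{1/2}\mathbf z_{g\ell}$ gives

$$\mathbf W_g=\sum_{\ell=1}^p\lambda_{g\ell}\,\mathbf z_{g\ell}\mathbf z_{g\ell}^\top,\qquad \mathbf z_{g\ell}\sim\mathcal N_{m_g}(\mathbf 0,\mathbf I_{m_g})\ \text{mutually independent}.\tag{3}$$

Its normalized trace-free part is

$$\mathbf U_g=\frac1{\sqrt{d_g}}\left\{\mathbf W_g-\frac{\operatorname{tr}(\mathbf W_g)}{m_g}\mathbf I_{m_g}\right\}.$$

For $g\le h$ we have $\langle\mathbf U_g,\mathbf I_{m_h}\rangle=\operatorname{tr}(\mathbf U_g)=0$, so

$$Z_{gh}:=\langle\mathbf U_g,\mathbf W_h\rangle=\sqrt{d_h}\,\langle\mathbf U_g,\mathbf U_h\rangle.\tag{4}$$

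Substituting (2) into (1) gives

$$d_g\hat a_{gh}=\langle\mathbf W_g,\mathbf W_h\rangle-\frac{\operatorname{tr}(\mathbf W_g)}{m_g}\langle\mathbf I_{m_g},\mathbf W_h\rangle=\sqrt{d_g}\,Z_{gh}.$$

In particular $\hat a_{gg}=\|\mathbf U_g\|_F^2$, which is almost surely positive because $\mathbf y_{g1}^\top\mathbf y_{g2}\neq0$ almost surely. We arrive at the exact identity

$$\sqrt{d_g}\;HRV_{gh}=\frac{Z_{gh}}{\|\mathbf U_g\|_F\|\mathbf U_h\|_F},\qquad g<h.\tag{5}$$

The first lemma deals with its denominator and the second with its numerator. Neither assumes (A1).

**Lemma 1.** *For each $g\in[k]$, $\|\mathbf U_g\|_F^2=1+o_p(1)$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Let $\mathbf B$ be a non-random symmetric $m_h\times m_h$ matrix with trace zero. Then*

$$\varphi_h(\mathbf B):=\mathrm E\,e^{\mathrm i\langle\mathbf B,\mathbf W_h\rangle}=\exp\left(-\|\mathbf B\|_F^2+R\right),\qquad\text{where }|R|\le\tfrac43\,\varepsilon_h\|\mathbf B\|_F^3 .$$

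*Proof.* See Appendix B. □

The error bound depends on $\mathbf B$ only through its Frobenius norm. When $\mathbf B$ is built from the other samples, we therefore need no further information about its eigenvalues.

### *2.2. The null distribution of the test statistic*

**Theorem 1.** *Suppose that $\mathcal H$ holds and that (A1) holds for $g=2,\dots,k$. Then, as $n_1,p\to\infty$,*

$$\left(\frac{n_g}{\sqrt2}\,HRV_{gh}\right)_{1\le g<h\le k}\rightsquigarrow\mathcal N\left(\mathbf 0,\mathbf I_{k(k-1)/2}\right)\qquad\text{and}\qquad \sigma^{-1}T\rightsquigarrow\mathcal N(0,1).$$

*Proof.* See Appendix C. □

The second conclusion is Theorem 2 of [5], where (A1) is also assumed for $g=1$. It follows that the test rejecting when $T\ge\sigma\,\Phi^{-1}(1-\alpha)$ has size $\alpha+o(1)$, where $\Phi$ is the standard normal distribution function.

**Remark 1.** The proof never uses that the $k$ vectors have the same dimension, and the first dimension may even stay fixed. For $k=2$, this possibility was observed in [7].

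### *2.3. The variant with full-sample traces*

Let $\hat a_{gh}^*$ be (1) with $\operatorname{tr}(\mathbf S_{hh}^{(n_h)})$ in place of $\operatorname{tr}(\mathbf S_{hh}^{(n_g)})$, and let $T^*$ be the resulting statistic. Put $\tau_g=\operatorname{tr}(\boldsymbol\Sigma_{gg})/\|\boldsymbol\Sigma_{gg}\|_F$ and

$$\sigma_*^2=\sigma^2+2\sum_{h=2}^k\ \sum_{f,g\in[h-1]}\frac{\tau_f\tau_g}{n_fn_g}\left(\frac1{m_{\max(f,g)}}-\frac1{m_h}\right).$$

**Proposition 1.** *Under the assumptions of Theorem 1, $\sigma_*^{-1}T^*\rightsquigarrow\mathcal N(0,1)$. Consequently, $\sigma^{-1}T^*\rightsquigarrow\mathcal N(0,1)$ if and only if $\sigma_*/\sigma\to1$.*

*Proof.* See Appendix D. □

For example, take $k=2$, $\boldsymbol\Sigma_{11}=\boldsymbol\Sigma_{22}=\mathbf I_p$ and $p=n_2=2n_1$. Then (A1) holds, but $\sigma_*^2/\sigma^2=1+p(m_1^{-1}-m_2^{-1})\to2$, so $\sigma^{-1}T^*\rightsquigarrow\mathcal N(0,2)$. The theorem of [5] must therefore be read with definition (1).

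## 3. Summary

The null limit of the $\rho V$ statistic rests on two facts. The trace-free Gram matrix $\mathbf U_g$ has norm close to one. Under (A1), any trace-free linear functional of $\mathbf W_h$ with bounded norm is nearly normal. Induction joins them: normality of the pairwise statistics among the first $h-1$ samples makes $\mathbf U_1,\dots,\mathbf U_{h-1}$ nearly orthonormal, and this gives normality once the $h$th sample is added.

## A. Proof of Lemma 1

Drop the index $g$. Write $w_{rs}=\mathbf y_r^\top\mathbf y_s$ and $\bar w=\operatorname{tr}(\mathbf W)/m$, so that

$$d\,\|\mathbf U\|_F^2=\sum_{r\ne s}w_{rs}^2+\sum_r(w_{rr}-\bar w)^2 .$$

By (3), the $w_{rr}$ are i.i.d. with variance $2\sum_\ell\lambda_\ell^2=2$. The second sum is thus nonnegative with mean $2(m-1)$, and hence is $O_p(m)$.

For $r\neq s$, (3) gives $\mathrm E\,w_{rs}^2=1$ and $\mathrm E\,w_{rs}^4=3+6\sum_\ell\lambda_\ell^4\le9$. Terms of the first sum with disjoint index pairs are independent, and each pair shares an index with at most $4m$ pairs. So the first sum has mean $m(m-1)$ and variance at most $m^2\cdot4m\cdot9$. It therefore equals $m^2+O_p(m^{3/2})$. Since $d/m^2\to1$, the lemma follows. □

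## B. Proof of Lemma 2

Let $\beta_r$ be the eigenvalues of $\mathbf B$ and put $c_{\ell r}=\lambda_{h\ell}\beta_r$. Expanding each $\mathbf z_{h\ell}$ of (3) in an orthonormal eigenbasis of $\mathbf B$ gives

$$\langle\mathbf B,\mathbf W_h\rangle=\sum_\ell\lambda_{h\ell}\,\mathbf z_{h\ell}^\top\mathbf B\,\mathbf z_{h\ell}=\sum_{\ell,r}c_{\ell r}\,\xi_{\ell r}^2,\qquad \xi_{\ell r}\ \text{i.i.d. }\mathcal N(0,1).\tag{6}$$

The coefficients satisfy

$$\sum c_{\ell r}=0,\qquad\sum c_{\ell r}^2=\|\mathbf B\|_F^2,\qquad\max|c_{\ell r}|\le\varepsilon_h\|\mathbf B\|_F .$$

For real $c$ and $\xi\sim\mathcal N(0,1)$, we have $\mathrm E\,e^{\mathrm ic\xi^2}=e^{\psi(c)}$ with $\psi(c)=-\frac12\log(1-2\mathrm ic)$. Since $|\psi'''(c)|=8|1-2\mathrm ic|^{-3}\le8$, Taylor's formula gives

$$|\psi(c)-\mathrm ic+c^2|\le\tfrac43|c|^3 .$$

Summing over $c=c_{\ell r}$ proves the lemma. □

## C. Proof of Theorem 1

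We show by induction on $h\in[k]$ that

$$(Z_{fg})_{f<g\le h}\rightsquigarrow\mathcal N(\mathbf 0,2\mathbf I).\tag{7}$$

For $h=1$ there is nothing to prove. Let $h\ge2$ and assume (7) for $h-1$. Fix real numbers $t_{fg}$ and set

$$L=\sum_{f<g<h}t_{fg}Z_{fg},\qquad\mathbf B=\sum_{g=1}^{h-1}t_{gh}\mathbf U_g,\qquad v=\sum_{g=1}^{h-1}t_{gh}^2 .$$

Then $\sum_{f<g\le h}t_{fg}Z_{fg}=L+\langle\mathbf B,\mathbf W_h\rangle$. The matrix $\mathbf B$ is symmetric with trace zero, and $(L,\mathbf B)$ is independent of $\mathbf W_h$. By (4),

$$\|\mathbf B\|_F^2=\sum_{g=1}^{h-1}t_{gh}^2\|\mathbf U_g\|_F^2+2\sum_{f<g<h}t_{fh}t_{gh}\frac{Z_{fg}}{\sqrt{d_g}}=v+o_p(1).$$

Here the first sum is handled by Lemma 1, and the $Z_{fg}$ in the second are $O_p(1)$ by the induction hypothesis.

Since $\varepsilon_h\to0$, Lemma 2 gives $\varphi_h(\mathbf B)\to e^{-v}$ in probability. As $|\varphi_h|\le1$, the convergence also holds in $L^1$. Integrating out $\mathbf W_h$ and using the induction hypothesis again, we obtain

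$$\mathrm E\,e^{\mathrm i(L+\langle\mathbf B,\mathbf W_h\rangle)}=\mathrm E\{e^{\mathrm iL}\varphi_h(\mathbf B)\}=e^{-v}\,\mathrm E\,e^{\mathrm iL}+o(1)\to\exp\Big(-\sum_{f<g\le h}t_{fg}^2\Big).$$

Lévy's continuity theorem now gives (7).

Take $h=k$ in (7). By (5), Lemma 1, the relation $d_g/n_g^2\to1$ and Slutsky's theorem, the vector $\mathbf V=(n_gHRV_{gh}/\sqrt2)_{g<h}$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf I)$.

Finally, $\sigma^{-1}T=\mathbf b^\top\mathbf V$, where $\mathbf b=(\sqrt2/(\sigma n_g))_{g<h}$ is a non-random unit vector. Every subsequence has a further subsequence along which $\mathbf b$ converges to a unit vector, and along it $\mathbf b^\top\mathbf V\rightsquigarrow\mathcal N(0,1)$. Hence $\sigma^{-1}T\rightsquigarrow\mathcal N(0,1)$. □

## D. Proof of Proposition 1

The statistic $T^*$ has the same invariances as $T$, so we keep the normalization of Section 2. For $g<h$, define the trace-zero matrices

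$$\mathbf D_{gh}=\frac{\mathbf I_{m_g}}{m_g}-\frac{\mathbf I_{m_h}}{m_h},\qquad \mathbf C_h=\sum_{g=1}^{h-1}\frac{\tau_g}{n_g}\mathbf D_{gh},\qquad \mathbf B_h=\frac1{\sigma_*}\Big(\mathbf C_h+\sum_{g=1}^{h-1}\frac{\mathbf U_g}{n_g}\Big).$$

Since $\langle\mathbf D_{fh},\mathbf D_{gh}\rangle=m_{\max(f,g)}^{-1}-m_h^{-1}\ge0$, we have

$$\sigma_*^2=\sigma^2+2\sum_{h=2}^k\|\mathbf C_h\|_F^2,\qquad \frac{\tau_g}{n_g}\|\mathbf D_{gh}\|_F\le\|\mathbf C_h\|_F\le\sigma_*,\qquad\frac1{n_g}\le\sigma_* .\tag{8}$$

Also, for any $\mathbf B$ as in Lemma 2, (6) gives

$$\mathrm E\langle\mathbf B,\mathbf W_h\rangle^2=2\|\mathbf B\|_F^2.\tag{9}$$

By (2),

$$\hat a_{gh}^*=\frac{Z_{gh}}{\sqrt{d_g}}+\frac{\operatorname{tr}(\mathbf W_g)}{d_g}\langle\mathbf D_{gh},\mathbf W_h\rangle .$$

The trace of $\mathbf W_g$ has mean $m_g\tau_g$ and variance $2m_g$, and $\tau_g\ge1$. Thus $\operatorname{tr}(\mathbf W_g)/d_g=\{1+o_p(1)\}\tau_g/n_g$. By (7)–(9), both terms of $\hat a_{gh}^*$ are $O_p(\sigma_*)$. Since $\hat a_{gg}^*=\hat a_{gg}=1+o_p(1)$, it follows that

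$$\sigma_*^{-1}T^*=\sum_{h=2}^k\langle\mathbf B_h,\mathbf W_h\rangle+o_p(1).$$

We next compute $\|\mathbf B_h\|_F^2$. For $g<h$, let $\mathbf C'$ be the orthogonal projection of $\mathbf C_h$ onto the symmetric trace-zero $m_g\times m_g$ matrices. The projection of $\mathbf W_g$ onto this space is $\sqrt{d_g}\,\mathbf U_g$. So, by (8) and (9),

$$\langle\mathbf C_h,\mathbf U_g\rangle=\langle\mathbf C',\mathbf W_g\rangle/\sqrt{d_g}=o_p(\sigma_*).$$

Moreover, $\langle\mathbf U_f,\mathbf U_g\rangle=o_p(1)$ for $f\neq g$, by (4) and (7). Together with Lemma 1 and (8), these estimates give

$$\|\mathbf B_h\|_F^2=v_h+o_p(1),\qquad v_h=\frac1{\sigma_*^2}\Big(\|\mathbf C_h\|_F^2+\sum_{g=1}^{h-1}n_g^{-2}\Big),\qquad\sum_{h=2}^kv_h=\frac12 .$$

For fixed real $t$, Lemma 2 now shows that $\varphi_h(t\mathbf B_h)-e^{-t^2v_h}\to0$ in probability, and hence in $L^1$. The matrix $\mathbf B_h$ depends only on $\mathbf W_1,\dots,\mathbf W_{h-1}$. Integrating out $\mathbf W_k,\dots,\mathbf W_2$ in turn, as in Appendix C, yields

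$$\mathrm E\exp\Big(\mathrm it\sum_{h=2}^k\langle\mathbf B_h,\mathbf W_h\rangle\Big)=\prod_{h=2}^ke^{-t^2v_h}+o(1)=e^{-t^2/2}+o(1).$$

This proves the first assertion. The second follows by writing $\sigma^{-1}T^*=(\sigma_*/\sigma)\,\sigma_*^{-1}T^*$. □
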